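# Variational Analysis of Jordan Structure Constraints at Nongeneric Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the complex matrices whose Jordan blocks have prescribed sizes, where each block belongs either to a prescribed eigenvalue or to a free nonderogatory one. The closures of these sets include all closures of similarity classes, the sets given by eigenvalue multiplicities, and the matrices of bounded rank. We determine the limiting normal cone of every such closure at every one of its points. The answer is an explicit list of rank inequalities for the base point and the adjoint of the normal vector, which must commute. It follows that the Gerstenhaber–Hesselink theorem extends to commuting nilpotent matrices: a small perturbation preserving commutativity can give the first matrix any Jordan type that dominates its own, provided the second is allowed to lose nilpotency. We also obtain the normal cones of the closures of all Arnold strata with at most one derogatory eigenvalue. Finally, we find all subgradients and horizon subgradients of the largest real part of the free eigenvalues of a complex matrix when the other eigenvalues are held fixed with prescribed, or more degenerate, Jordan structure.

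**Keywords** Variational analysis · Normal cone · Jordan form · Commuting matrices · Spectral abscissa

## 1 Introduction

Let $J_m$ denote the nilpotent Jordan block of order $m$. A *pattern* $\Sigma$ is a list of block sizes $m_1,\dots,m_q$ with sum $n$, in which each block is either *fixed*, with a given eigenvalue $\zeta_i\in\mathbb C$, or *free*. The $\zeta_i$ need not be distinct. Let $\mathcal M_\Sigma\subset\mathbb C^{n\times n}$ consist of the matrices similar to

$$(x_1I+J_{m_1})\oplus\dots\oplus(x_qI+J_{m_q}),$$

where $x_i=\zeta_i$ if block $i$ is fixed, and $x_i\neq x_j$ for all $j\ne i$ if block $i$ is free. We study the closure $\mathcal V_\Sigma$ of this set.

If all blocks are fixed, $\mathcal V_\Sigma$ is the closure of a similarity class. If all are free, it consists of the matrices whose characteristic polynomial has the form $\prod_i(z-x_i)^{m_i}$. If all have size one, with $r$ free and the others fixed at zero, it consists of the matrices of rank at most $r$.

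An eigenvalue is *derogatory* if it has several Jordan blocks and *defective* if one of them has size greater than one. The manifolds $\mathcal M_\Sigma$ are well understood [1]. The difficulty lies on their boundaries, where eigenvalues coalesce and blocks break up. There, the normal cone and the subgradients of spectral functions are defined by limits along which the similarity transformations are unbounded.

Burke and Overton [6] computed such limits for the spectral abscissa when the active eigenvalues are all nonderogatory or all nondefective. Burke and Eaton [5] extended the nonderogatory theory to other spectral max functions. Grundel and Overton [8] settled the derogatory, defective matrix $J_2\oplus J_1$ by examining in turn each Jordan structure from which it can be approached. Their method raises a general question: which limits of normal vectors does a given Jordan structure produce at a given degenerate matrix? We answer it for every pattern and every matrix.

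Section 2 collects the background, and Section 3 states the main theorem. Its two inclusions are proved in Sections 4 and 5. Section 6 treats the spectral abscissa in the presence of fixed eigenvalues, and Section 7 describes what remains open.

## 2 Review of Known Results

We use the inner product $\langle Y,E\rangle=\operatorname{Re}\operatorname{tr}Y^*E$ and the terminology of [19]. Let $f$ be continuous on a closed subset of $\mathbb C^{n\times n}$ and equal to $+\infty$ elsewhere. A matrix $Y$ is a *regular subgradient* at a point $X$ of this subset, written $Y\in\hat\partial f(X)$, if

$$f(X+E)\ge f(X)+\langle Y,E\rangle+o(\|E\|).$$

The *subgradients*, forming $\partial f(X)$, are the limits of sequences $Y_k\in\hat\partial f(X_k)$ with $X_k\to X$. The *horizon subgradients*, forming $\partial^\infty f(X)$, are the limits of $s_kY_k$ for such sequences, with $s_k\downarrow0$. For the indicator function of a closed set $\mathcal V$, these definitions give the *regular normals* and the *normal cone* $N_{\mathcal V}(X)$. We set $N_{\mathcal V}(X)=\emptyset$ for $X\notin\mathcal V$.

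Throughout, $Z$ stands for $Y^*$. If $f$ is invariant under similarity, all these relations are preserved by simultaneous similarity of $(X,Z)$. If $X$ and $Z$ commute, then $\mathbb C^n$ is the direct sum of their joint generalized eigenspaces $E_p$. These are indexed by the *joint eigenvalues* $p=(x,y)\in\mathbb C^2$. We call

$$A_p=(X-xI)|_{E_p},\qquad B_p=(Z-yI)|_{E_p}$$

the *nilpotent parts* at $p$.

For a possibly empty partition $\mu=(\mu_1\ge\mu_2\ge\cdots)$, let $|\mu|$ be the sum of its parts and $\ell(\mu)$ their number. Put

$$r_a(\mu)=\sum_i\max(\mu_i-a,0),\qquad a=0,1,2,\dots$$

A nilpotent matrix has *type* $\mu$ if its Jordan blocks have sizes $\mu_i$. Its $a$th power then has rank $r_a(\mu)$. We say that $\mu$ *dominates* $\lambda$ if $|\lambda|=|\mu|$ and $r_a(\lambda)\le r_a(\mu)$ for all $a$. By the Gerstenhaber–Hesselink theorem [7, 9], this holds exactly when matrices of type $\lambda$ are limits of matrices of type $\mu$.

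We use the following standard facts about complex algebraic sets [16]. The image of an irreducible variety under a morphism has the same Euclidean and Zariski closure, and this closure is irreducible. In an irreducible variety, a nonempty Zariski open set is dense, and a nonconstant polynomial function is an open map. Imposing $j$ polynomial equations leaves only components of codimension at most $j$.

Let $\mathcal N_n$ be the set of commuting pairs of nilpotent $n\times n$ matrices. The following theorem has its origin in work of Briançon [4].

**Theorem 1** [2, 3] *The set $\mathcal N_n$ is irreducible of dimension $n^2-1$. The pairs $(A,B)\in\mathcal N_n$ in which $A$ has a given type $\lambda$ form an irreducible set of dimension $n^2-\ell(\lambda)$.*

In particular, the pairs with $A$ similar to $J_n$ are dense in $\mathcal N_n$, and for these $B$ is a polynomial in $A$. The same holds with $A$ and $B$ exchanged. The next statement is a special case of the description of limits of tangent hyperplanes by Lê and Teissier.

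**Theorem 2** [13] *Let $X$ be a point of an irreducible complex algebraic set. Every complex linear functional vanishing on the tangent cone at $X$ is a limit of functionals vanishing on the tangent spaces at smooth points $X_k\to X$.*

The tangent cone is invariant under complex scaling, so Theorem 2 applies to $E\mapsto\operatorname{tr}ZE$ whenever $Y$ is a regular normal. Hence the normals of such a set are exactly the limits of normals at smooth points. These points may be taken from any dense subset of the smooth locus.

The set $\mathcal M_\Sigma$ is a complex manifold, open in the irreducible set $\mathcal V_\Sigma$. Its tangent space at $X$ is spanned by the commutators $WX-XW$ and the spectral projectors $\Pi_i$ of the free eigenvalues (see [1]). Its normals are therefore given by

$$XZ=ZX,\qquad \operatorname{tr}Z\Pi_i=0\ \text{ for each free block } i. \tag{1}$$

The *spectral abscissa* $\alpha(X)$ is the largest real part of an eigenvalue of $X$, and an eigenvalue attaining it is *active*.

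**Theorem 3** [6, Theorem 7.2] *We have $Y\in\hat\partial\alpha(X)$ if and only if $XZ=ZX$, $\operatorname{tr}Z=1$, and the following holds on each generalized eigenspace of $X$. If the eigenvalue $x$ is inactive, then $Z=0$. If it is active, then $Z$ is a polynomial $yI+\theta N+\cdots$ in $N=X-xI$, with $y\ge0$ and $\operatorname{Re}\theta\ge0$.*

Two cases of our problem were known. For matrices of bounded rank, the limits of normal spaces were described by Strickland [20] and the normal cone by Luke [15]. For one fixed block of size $n$, the answer is the density statement following Theorem 1. The closest further work we know concerns Hilbert schemes of points on nonreduced plane curves. Luan [14] identified their components as closures of loci analogous to the model pairs of Section 4. Huang, Jiang and Oblomkov [10] computed motivic invariants for the curves $x^uy^v=0$. What we need is a test for membership in one specified closure, valid for pairs with no cyclic vector.

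Constraints on Jordan structure arise in matrix nearness problems [12, 17]. Suppose that $F$ is a smooth matrix family and $F(u)=X\in\mathcal V_\Sigma$. The multiplier rule for this constraint applies when no nonzero element of $N_{\mathcal V_\Sigma}(X)$ is orthogonal to the range of $F'(u)$. The same condition is necessary and sufficient for metric regularity [19, Theorem 6.14 and Example 9.44]. An exact formula for the normal cone thus gives an exact criterion for the constraint to be stable under perturbation.

## 3 Main Result

Attach to each block of $\Sigma$ a line $L_i\subset\mathbb C^2$: the line $x=\zeta_i$ if the block is fixed, and the line $y=0$ if it is free.

Let $X$ and $Z$ commute. An *assignment* chooses a joint eigenvalue $p_i\in L_i$ for each block. Let $\mu^p$ and $\nu^p$ list the sizes of the fixed and the free blocks, respectively, with $p_i=p$. The assignment is *admissible* if, at every joint eigenvalue $p$,

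$$\operatorname{rank}A_p^aB_p^b\le r_a(\mu^p)+r_b(\nu^p)\qquad\text{for all }a,b\ge0. \tag{2}$$

Only $a,b\le n$ need be checked. Summing the inequalities with $a=b=0$ over $p$ shows that $\dim E_p=|\mu^p|+|\nu^p|$.

**Theorem 4** *Let $\gamma_\Sigma(X)$ be the set of $Y$ such that $Y^*$ commutes with $X$ and the pair $(X,Y^*)$ has an admissible assignment. For every pattern $\Sigma$ and every $X\in\mathbb C^{n\times n}$,*

$$N_{\mathcal V_\Sigma}(X)=\gamma_\Sigma(X).$$

*This is also the set of limits of normals to $\mathcal M_\Sigma$ at points tending to $X$.*

When all blocks are fixed, (2) says that $\mu^p$ dominates the type of $A_p$. In view of (1), this has the following consequence.

**Corollary 1** *A pair $(A,B)\in\mathcal N_n$ is a limit of commuting pairs whose first matrix is nilpotent of type $\mu$ if and only if $\mu$ dominates the type of $A$.*

An *Arnold stratum* consists of the matrices with a given Jordan structure whose distinct eigenvalues are all left unspecified. Strata with no derogatory eigenvalue are the sets $\mathcal M_\Sigma$ with all blocks free. Those with exactly one are covered by the next result.

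**Corollary 2** *Suppose that $\Sigma$ has at least two fixed blocks, all at zero, and let $\mathcal W$ be the closure of $\mathcal M_\Sigma+\mathbb CI$. Then $Y\in N_{\mathcal W}(X)$ if and only if $\operatorname{tr}Y=0$ and $Y\in\gamma_\Sigma(X-cI)$ for some eigenvalue $c$ of $X$.*

For an illustration, take the matrix $X=J_2\oplus J_1$ of [8]. The matrices commuting with it are

$$Z=\begin{pmatrix}s&z_1&z_2\\0&s&0\\0&z_3&t\end{pmatrix}, \tag{3}$$

and Theorem 4 gives the following normal cones.

| Constraint | Fixed at $0$ | Free | Condition on $Z$ |
|---|---|---|---|
| nilpotent | $3$ | none | $s=t$ |
| zero is a multiple eigenvalue | $2$ | $1$ | $t=0$ |
| singular | $1$ | $1,1$ | $s=0,\ tz_1=z_2z_3$ |
| some eigenvalue is triple | none | $3$ | $s=t=0$ |
| some eigenvalue is multiple | none | $2,1$ | $s=t=z_2z_3=0$ |

For a larger example, let $X$ be nilpotent of type $(5,3,2,2)$. The constraint $X^6=0$ corresponds to two fixed blocks of size six. The blocks of $X$ cannot be divided into two groups of total size six. Hence $Y$ is normal exactly when $Y^*$ commutes with $X$ and has a single eigenvalue.

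## 4 Proof of the Inclusion $N_{\mathcal V_\Sigma}(X)\subset\gamma_\Sigma(X)$

We first describe the limits in a form that treats $X$ and $Z$ alike. A *model pair* with *positions* $p_i=(x_i,y_i)$ is a pair simultaneously similar to

$$\bigoplus_{i=1}^q\,(x_iI+A_i,\ y_iI+B_i),\qquad (A_i,B_i)\in\mathcal N_{m_i}. \tag{4}$$

Appending $\mathbf p=(p_1,\dots,p_q)$ gives a *model triple*. Let $\mathcal T_\Sigma$ be the closure of the set of model triples with $p_i\in L_i$ for all $i$. It is irreducible by Theorem 1. Let $\mathcal C_\Sigma$ be the closure of the corresponding set of model pairs. Positions are joint eigenvalues and so stay bounded along convergent sequences of pairs. Thus $\mathcal C_\Sigma$ is the projection of $\mathcal T_\Sigma$.

We write $\mathcal C(\mu,\nu)$ and $\mathcal T(\mu,\nu)$ when the fixed blocks have sizes $\mu$ and eigenvalue zero, and the free blocks have sizes $\nu$. Then

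$$(A,B)\in\mathcal C(\mu,\nu)\iff(B,A)\in\mathcal C(\nu,\mu). \tag{5}$$

**Lemma 1** *If $A$ is nilpotent of type $\mu$ and $B$ commutes with $A$, then $(A,B)\in\mathcal C(\mu,\emptyset)$.*

*Proof* Take $A$ in Jordan form and let $D$ act on its $i$th block as the scalar $i$. Then $B+tD$ commutes with $A$. It has at least $\ell(\mu)$ distinct eigenvalues for large $t$, hence for all but finitely many $t$. Its generalized eigenspaces are invariant under $A$, so for these $t$ each carries exactly one Jordan block of $A$. Thus $(A,B+tD)$ is a model pair, and we let $t\to0$. $\square$

**Lemma 2** *We have $Y\in N_{\mathcal V_\Sigma}(X)$ if and only if $(X,Z)\in\mathcal C_\Sigma$.*

*Proof* By Theorem 2, the pairs $(X,Z)$ with $Y\in N_{\mathcal V_\Sigma}(X)$ form the closure of the set of pairs with $X\in\mathcal M_\Sigma$ satisfying (1). Consider a pair of the latter kind. On a free block, $Z$ is a polynomial in $X$ with trace zero, so it is nilpotent. At each fixed eigenvalue, Lemma 1 applies after a shift. Hence the pair lies in $\mathcal C_\Sigma$.

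Conversely, by Theorem 1 we can perturb (4) so that every $A_i$ is similar to $J_{m_i}$ and every free $x_i$ differs from all other $x_j$. Then $X\in\mathcal M_\Sigma$ and (1) holds. $\square$

**Lemma 3** *Suppose that model triples $(X_k,Z_k,\mathbf p^k)$ converge to $(X,Z,\mathbf p)$. Then the joint eigenvalues of $(X,Z)$ are the points $p_i$. For each such point $p$, the projector $\Pi_k$ onto the sum of the blocks with $p_i=p$, along the other blocks, converges to the joint spectral projector onto $E_p$. If $p_i^k\in L_i$ for all $i$ and $k$, then $\mathbf p$ is admissible.*

*Proof* Choose $c$ so that $x+cy$ separates the finite set formed by the $p_i$ and the joint eigenvalues of $(X,Z)$. Let $p=(x,y)$ be in this set. For large $k$, $\Pi_k$ is the Riesz projector of $X_k+cZ_k$ for a small circle about $x+cy$. Continuity of Riesz projectors gives the first two assertions.

For the last, consider $(X_k-xI)^a(Z_k-yI)^b\Pi_k$. On a fixed block with $p_i=p$, the matrix $X_k-xI$ is nilpotent, so this block contributes at most $\max(m_i-a,0)$ to the rank. On a free block with $p_i=p$, the matrix $Z_k-yI$ is nilpotent, so the contribution is at most $\max(m_i-b,0)$. Rank cannot increase in the limit, and (2) follows. $\square$

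Lemmas 2 and 3 prove the inclusion.

## 5 Proof of the Inclusion $N_{\mathcal V_\Sigma}(X)\supset\gamma_\Sigma(X)$

Call a pair $(A,B)\in\mathcal N_n$ *$(\mu,\nu)$-bounded* if $n=|\mu|+|\nu|$ and

$$\operatorname{rank}A^aB^b\le r_a(\mu)+r_b(\nu)\qquad\text{for all }a,b\ge0.$$

**Proposition 1** *Every $(\mu,\nu)$-bounded pair lies in $\mathcal C(\mu,\nu)$.*

This implies the inclusion. Given an admissible assignment, apply the proposition to each $(A_p,B_p)$, translate the approximating model pairs by $p$, and take direct sums. The result is $(X,Z)\in\mathcal C_\Sigma$, and Lemma 2 applies. If there are at least two joint eigenvalues, this argument uses the proposition only in orders less than $n$.

We prove the proposition by induction with two operations. One merges two blocks, and the other lengthens all blocks on a line by one. The first rests on a dimension count.

**Lemma 4** *Fix positive integers $d_1,\dots,d_j$ with sum $n$, and an $f$-dimensional algebraic family of $j$-tuples of distinct points of $\mathbb C^2$. The commuting pairs whose joint eigenvalues form such a tuple, with multiplicities $d_i$, make up a set of dimension $n^2+f-j$. Suppose we also require a given nontrivial linear combination of the nilpotent parts at one of the points to have nullity at least $\kappa$. Then the dimension is at most $n^2+f-j-(\kappa-1)$.*

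*Proof* The points contribute $f$ parameters, and the decomposition of $\mathbb C^n$ contributes $n^2-\sum d_i^2$. By Theorem 1, the nilpotent parts contribute $\sum(d_i^2-1)$. The additional condition replaces one term $d_i^2-1$ by at most $d_i^2-\kappa$, by the same theorem after a linear change of the pair. $\square$

In particular, $\dim\mathcal T_\Sigma=n^2$. The bounds apply to triples as well as pairs, since by Lemma 3 each pair has finitely many possible $\mathbf p$.

**Lemma 5** *Assume Proposition 1 in orders less than $n$. Let $\mu$ arise from $\tilde\mu$ by replacing two parts with their sum. Then every $(A,B)\in\mathcal N_n\cap\mathcal C(\tilde\mu,\nu)$ lies in $\mathcal C(\mu,\nu)$.*

*Proof* If $\mu=(n)$ and $\nu=\emptyset$, then $(A,B)$ is itself a model pair. We exclude this case. Number the two blocks to be merged 1 and 2. Let $H$ be an irreducible component of $\mathcal T(\tilde\mu,\nu)\cap\{y_1=y_2\}$ containing $(A,B,0)$. Then $\dim H\ge n^2-1$.

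Consider the points of $H$ at which all positions coincide. By Lemma 3, the first matrix there has nullity at least $\ell(\tilde\mu)$. If $\nu\ne\emptyset$, the common position is the origin, and we use Lemma 4 with $j=1$, $f=0$, $\kappa=2$. If $\nu=\emptyset$, then $\ell(\tilde\mu)\ge3$, and we use it with $j=1$, $f=1$, $\kappa=3$. In both cases these points form a set of dimension at most $n^2-2$.

The points with at least two joint eigenvalues are therefore dense in $H$. At such a point, $\mathbf p$ is admissible for $(\tilde\mu,\nu)$ and $p_1=p_2$. Merging two parts does not decrease any $r_a$, so $\mathbf p$ also gives an admissible assignment for $(\mu,\nu)$. By the hypothesis and the remark following Proposition 1, the pair lies in $\mathcal C(\mu,\nu)$. This set is closed, so it contains $(A,B)$. $\square$

Let $\nu^-$ be obtained by subtracting one from every part of $\nu$ and discarding zeros, so that $r_b(\nu^-)=r_{b+1}(\nu)$. The next proof adapts to commuting pairs the factorization that Kraft and Procesi [11] used for a single nilpotent matrix.

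**Lemma 6** *Let $(A,B)$ be a commuting pair of order $n=|\mu|+|\nu|$, not necessarily nilpotent, with $\dim\ker B=\ell(\nu)$. If its restriction to $\operatorname{ran}B$ lies in $\mathcal C(\mu,\nu^-)$, then $(A,B)\in\mathcal C(\mu,\nu)$.*

*Proof* Write $B=UW$, where $U$ has full column rank and $W$ has full row rank. In the basis given by the columns of $U$, the restriction $(A',B')$ satisfies

$$AU=UA',\qquad WA=A'W,\qquad B'=WU.$$

Choose model pairs $(A'_k,B'_k)\to(A',B')$ for $(\mu,\nu^-)$. By Theorem 1, we may assume that $B'_k$ is a single Jordan block on each free block. We may also assume that it is invertible on each fixed block. With $+$ denoting the pseudoinverse, put

$$W_k=W+(B'_k-B')U^+,\qquad \tilde A_k=A+U(A'_k-A')U^+,\qquad R_k=A'_kW_k-W_k\tilde A_k.$$

Then $W_kU=B'_k$, $\tilde A_kU=UA'_k$ and $R_k\to0$. Moreover,

$$R_kU=A'_kB'_k-B'_kA'_k=0.$$

For large $k$, the matrix $W_k$ has full row rank and $W_k^+$ is bounded. Define

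$$A_k=\tilde A_k+W_k^+R_k,\qquad B_k=UW_k.$$

These converge to $A$ and $B$. Since $A_kU=UA'_k$ and $W_kA_k=A'_kW_k$, they commute. Their restriction to $\operatorname{ran}B_k$ is $(A'_k,B'_k)$.

Split $(A_k,B_k)$ into the summands on which $B_k$ is invertible and nilpotent. The first lies in $\operatorname{ran}B_k$, so it is the sum of the fixed blocks of $(A'_k,B'_k)$. On the second, $B_k$ has $\ell(\nu)$ Jordan blocks, and its restriction to its range has type $\nu^-$. Hence it has type $\nu$. By Lemma 1 and (5), this summand lies in $\mathcal C(\emptyset,\nu)$. Thus $(A_k,B_k)\in\mathcal C(\mu,\nu)$, and we pass to the limit. $\square$

*Proof of Proposition 1* We use induction on $n$, the case $n=0$ being vacuous. For fixed $n$ we use downward induction on the number of blocks, which is at most $n$. Put

$$\delta(a,b)=r_a(\mu)+r_b(\nu)-\operatorname{rank}A^aB^b\ge0,$$

and call $(a,b)$ *tight* if $\delta(a,b)=0$. The Frobenius inequality

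$$\operatorname{rank}PQ+\operatorname{rank}QR\le\operatorname{rank}Q+\operatorname{rank}PQR$$

has two consequences.

(i) For $a\le a'$ and $b\le b'$, we have
$$\delta(a,b)+\delta(a',b')\le\delta(a',b)+\delta(a,b').$$
So the componentwise minimum of two tight points is tight.

(ii) For $a\ge1$, we have
$$\delta(a-1,b)+\delta(a+1,b)-2\delta(a,b)\le r_{a-1}(\mu)+r_{a+1}(\mu)-2r_a(\mu).$$
The right side counts the parts of $\mu$ equal to $a$. So if $(a,b)$ is tight and $a$ is not a part of $\mu$, then $(a-1,b)$ is tight.

The point $(n,n)$ is tight. Choose $(a,b)$ componentwise minimal among the nonzero tight points. By (5), there are three cases to consider.

**Case 1** Suppose that $a\ge2$. By (ii) and minimality, $a$ is a part of $\mu$. Replace this part by $a-1$ and $1$, obtaining $\tilde\mu$. This lowers $r_1,\dots,r_{a-1}$ by one and leaves the other values unchanged.

No point $(a',b')$ with $1\le a'<a$ is tight, since otherwise (i) would give a nonzero tight point smaller than $(a,b)$. Hence $(A,B)$ is $(\tilde\mu,\nu)$-bounded. It lies in $\mathcal C(\tilde\mu,\nu)$ by the induction on the number of blocks, and in $\mathcal C(\mu,\nu)$ by Lemma 5.

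**Case 2** Suppose that $(a,b)=(0,1)$. Then $\dim\ker B=\ell(\nu)$. The restriction of the pair to $\operatorname{ran}B$ is $(\mu,\nu^-)$-bounded and has order less than $n$. The induction hypothesis and Lemma 6 give the result.

**Case 3** Suppose that $(a,b)=(1,1)$. Then

$$\dim\ker AB=\ell(\mu)+\ell(\nu),\qquad \dim\ker A\ge\ell(\mu),\qquad\dim\ker B\ge\ell(\nu).$$

We make the last inequality an equality by a small perturbation. If it is strict, then

$$\dim(\ker A\cap\operatorname{ran}B)=\dim\ker AB-\dim\ker B<\dim\ker A.$$

So there is a vector $u\in\ker A$ outside $\operatorname{ran}B$. Applying the same argument to the transposes gives a row vector $v$ with $vA=0$ that is outside the row space of $B$. For $\varepsilon\ne0$, the matrix $B+\varepsilon uv$ has rank one greater than $B$, and its product with $A$ on either side is $AB$. Repeating this step, we find $\tilde B$ arbitrarily close to $B$ with

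$$A\tilde B=\tilde BA=AB,\qquad\dim\ker\tilde B=\ell(\nu).$$

On $\operatorname{ran}\tilde B$, the matrix $A$ has nullity $\ell(\mu)$ and range $\operatorname{ran}AB$. Since $\tilde BA=BA$, the pairs $(A,\tilde B)$ and $(A,B)$ agree on $\operatorname{ran}AB$. This common restriction is $(\mu^-,\nu^-)$-bounded, so it lies in $\mathcal C(\mu^-,\nu^-)$ by induction.

Lemma 6, with the matrices exchanged, shows that the restriction of $(A,\tilde B)$ to $\operatorname{ran}\tilde B$ lies in $\mathcal C(\mu,\nu^-)$. A second application gives $(A,\tilde B)\in\mathcal C(\mu,\nu)$. Now let $\tilde B\to B$. $\square$

Theorem 4 is now proved, its last assertion being a consequence of Theorem 2.

*Proof of Corollary 2* The normals to the stratum $\mathcal M_\Sigma+\mathbb CI$ at $X+cI$ are the normals to $\mathcal M_\Sigma$ at $X$ that have trace zero. The shift $c$ is an eigenvalue, so it stays bounded along convergent sequences. Necessity follows from Theorems 2 and 4.

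For sufficiency we may take $c=0$. Let $(X,Z,\mathbf p)\in\mathcal T_\Sigma$ with $\operatorname{tr}Z=0$. Every component of $\mathcal T_\Sigma\cap\{\operatorname{tr}Z=0\}$ has dimension at least $n^2-1$. If all $y_i$ vanish, then all fixed blocks are at the origin. Lemma 4, with $f\le j-1$ and $\kappa=2$, bounds the dimension of this subset by $n^2-2$. Since limits of normals are normals, we may assume that some $y_i\ne0$.

Only fixed blocks are assigned to this $p_i$. Approximate by model triples with $X_k\in\mathcal M_\Sigma$, and let $\Pi_k$ be the projectors of Lemma 3 for $p_i$. The matrices $Z_k-(\operatorname{tr}Z_k/\operatorname{tr}\Pi_k)\Pi_k$ satisfy (1), have trace zero, and converge to $Z$. $\square$

## 6 The Subgradients and Horizon Subgradients of the Reduced Abscissa

In the spectral radius problems that motivated [8], several eigenvalues are held fixed and only the others are optimized. We now treat the corresponding version of the abscissa, allowing fixed eigenvalues to coincide with active ones.

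Let $\Sigma$ have arbitrary fixed blocks and at least one free block, with all free blocks of size one. For $X\in\mathcal V_\Sigma$, the *reduced abscissa* $\beta(X)$ is the largest real part of a root of

$$\det(zI-X)\Big/\prod_{i\text{ fixed}}(z-\zeta_i)^{m_i}.$$

Set $\beta=+\infty$ outside $\mathcal V_\Sigma$. For $|w|\le1$, define the linear form

$$\phi_w(x,y)=(1+w)y-(1-w)x.$$

The lines on which some $\phi_w$ is constant are exactly those whose direction $(s,t)$ satisfies $\operatorname{Re}\bar st\ge0$. We call them *monotone*.

**Theorem 5** *Let $X\in\mathcal V_\Sigma$. Then $Y\in\partial\beta(X)$ if and only if $Z$ commutes with $X$ and each fixed block $i$ can be assigned to a joint eigenvalue on $L_i$ so that the following conditions hold. The numbers $e_p=\dim E_p-|\mu^p|$ are nonnegative and satisfy*

$$\sum_{p=(x,y)}e_p\,y=1. \tag{6}$$

*Furthermore, at each joint eigenvalue $p=(x,y)$:*

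*(a) If $e_p=0$, then $\mu^p$ dominates the type of $A_p$.*

*(b) If $e_p>0$ and $\operatorname{Re}x<\beta(X)$, then $y=0$ and (2) holds with $\nu^p$ consisting of $e_p$ ones.*

*(c) If $e_p>0$ and $\operatorname{Re}x=\beta(X)$, then $y$ is real and nonnegative, and for some $w$ with $|w|\le1$,*

$$\operatorname{rank}A_p^a\,\phi_w(A_p,B_p)^b\le r_a(\mu^p)+\max(e_p-2b,0)\qquad\text{for all }a,b\ge0. \tag{7}$$

*The same conditions, with $0$ on the right side of (6), characterize $\partial^\infty\beta(X)$.*

The roots defining $\beta(X)$ are the numbers $x$ with $e_p>0$. Thus the three cases are exhaustive, and (c) occurs at least once.

As a check, take no fixed blocks, so that $\beta=\alpha$, and let $X=J_2\oplus J_1$ and $Z$ be as in (3). We need $s,t\ge0$ and $2s+t=1$. If $s\ne t$, then $B_p=\theta A_p$ at $p=(0,s)$, where $\theta=z_1-z_2z_3/(1-3s)$, and (7) says that $\operatorname{Re}\theta\ge0$. If $s=t$, then (7) holds with $w=-1$. This agrees with [8, Theorem 5].

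For the proof, let $\mathcal O$ be the closure of the similarity class given by the fixed blocks alone. Then $\mathcal V_\Sigma$ consists of the matrices unitarily similar to

$$\begin{pmatrix}X_{11}&X_{12}\\0&X_{22}\end{pmatrix},\qquad X_{11}\in\mathcal O. \tag{8}$$

Indeed, this set is closed by compactness of the unitary group, and $\mathcal M_\Sigma$ is dense in it. In (8) we have $\beta(X)=\alpha(X_{22})$.

We also write $\nu(e)=(\lceil e/2\rceil,\lfloor e/2\rfloor)$, omitting a zero part. Then $r_b(\nu(e))=\max(e-2b,0)$, and $\nu(e)$ dominates every partition of $e$ with parts at most $\lceil e/2\rceil$.

The first lemma uses products of shifted matrices, as does Case 9 in [8, Section 4]. It also uses the Grace–Walsh–Szegő theorem [18, Section 3.4]: if a symmetric multiaffine polynomial vanishes at $(w_1,\dots,w_h)$ with all $|w_j|\le1$, then it vanishes at some $(w,\dots,w)$ with $|w|\le1$.

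**Lemma 7** *Let $Y\in\partial\alpha(X)\cup\partial^\infty\alpha(X)$. Let $p=(x,y)$ be a joint eigenvalue of $(X,Z)$, with nilpotent parts $A,B$ of order $e$, and put $h=\lceil e/2\rceil$. Then $y\ge0$, and $\phi_w(A,B)^h=0$ for some $|w|\le1$. If $x$ is inactive, then $y=0$ and $B=0$.*

*Proof* The pair is a limit of pairs $(X_k,Z_k)$ satisfying the conditions of Theorem 3, except possibly the one on the trace. The assertions about $y$ and about inactive eigenvalues follow by continuity of Riesz projectors.

By Theorem 3, the line joining any two joint eigenvalues of $(X_k,Z_k)$ is monotone. So is the line of slope $\theta$ through any one of them, where we take $\theta=0$ if it is inactive. Consider the joint eigenvalues tending to $p$, whose multiplicities sum to $e$. For each, of multiplicity $m$ say, take $\lfloor m/2\rfloor$ copies of its line of slope $\theta$. Join those of odd multiplicity in pairs. If one is left over, take any monotone line through it.

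This gives $h$ lines $\phi_{w_j}=c_j$. The product of the matrices $\phi_{w_j}(X_k,Z_k)-c_jI$ vanishes on each of the generalized eigenspaces concerned, since there it is a multiple of $N^m=0$. Passing to a convergent subsequence, we obtain

$$\phi_{w_1}(A,B)\cdots\phi_{w_h}(A,B)=0,\qquad |w_j|\le1. \tag{9}$$

It remains to make the $w_j$ equal. The unital algebra generated by $A$ and $B$ has dimension at most $e\le2h$, and $\psi(A,B)^h=0$ for some nonzero linear form $\psi$. Both statements are clear when $A$ is similar to $J_e$. Both are closed conditions, so they hold in general by Theorem 1.

Let $\mathfrak m$ be the ideal of this algebra generated by $A$ and $B$. Let $I_j$ be the space of binary forms $F$ of degree $j$ with $F(A,B)\in\mathfrak m^{j+1}$. Its codimension is $\eta_j=\dim\mathfrak m^j/\mathfrak m^{j+1}$. As $\eta_0=1$ and $\sum\eta_j\le2h$, we have $\eta_j\le1$ for some $1\le j\le h$. Whenever $I_j\ne0$, its products with linear forms span a subspace of $I_{j+1}$ of dimension greater than $\dim I_j$, and so $\eta_{j+1}\le\eta_j$. Hence $\eta_h\le1$.

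If $\eta_{h+1}=0$, then $\mathfrak m^{h+1}=0$ and $\dim\mathfrak m^h\le1$. The left side of (9) is then a scalar symmetric multiaffine polynomial in the $w_j$ times a constant matrix. The Grace–Walsh–Szegő theorem finishes this case.

Otherwise, choose a nonzero functional $\Lambda$ on the forms of degree $h+1$ that vanishes on $I_{h+1}$. For every linear form $\chi$, the functional $F\mapsto\Lambda(\chi F)$ vanishes on $I_h$. Since $\eta_h\le1$, it is identically zero for some $\chi\ne0$. The kernel of $\Lambda$ then consists exactly of the multiples of $\chi$, so $\chi$ divides every element of $I_h$. In particular, it divides $\psi^h$ and $\phi_{w_1}\cdots\phi_{w_h}$. Thus some $\phi_{w_j}$ is proportional to $\psi$. $\square$

*Proof of necessity in Theorem 5* Let $Y\in\hat\partial\beta(X)$, and write $X$ as in (8). Similarity invariance gives $XZ=ZX$. Varying $X_{12}$, $X_{11}$ and $X_{22}$ separately shows, respectively, that $Z_{21}=0$, that $Z_{11}^*$ is a regular normal to $\mathcal O$ at $X_{11}$, and that $Z_{22}^*\in\hat\partial\alpha(X_{22})$.

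By compactness of the unitary group, any $Y\in\partial\beta(X)$ therefore satisfies, for some representation (8),

$$XZ=ZX,\qquad Z_{21}=0,\qquad Z_{11}^*\in N_{\mathcal O}(X_{11}),\qquad Z_{22}^*\in\partial\alpha(X_{22}).$$

The same holds for horizon subgradients with $\partial^\infty\alpha$ in the last place.

Assign the fixed blocks by applying Theorem 4 to $(X_{11},Z_{11})$. Let $K$ be the invariant subspace on which this pair acts, and put $K_p=K\cap E_p$. Then $E_p/K_p$ is the joint generalized eigenspace of $(X_{22},Z_{22})$ at $p$, and it has dimension $e_p$. The left side of (6) is thus $\operatorname{tr}Z_{22}$, which is $1$, or $0$ in the horizon case. For any linear combination $C$ of $A_p$ and $B_p$,

$$\operatorname{rank}A_p^aC^b\le\dim A_p^aK_p+\dim C^b(E_p/K_p).$$

The first term is at most $r_a(\mu^p)$. Bounding the second by Lemma 7 gives (a), (b) and (c). $\square$

For sufficiency we must separate the free eigenvalues from the fixed ones without changing their real parts.

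**Lemma 8** *Let $e\ge1$ and $|w|\le1$. Suppose that $(A,B)\in\mathcal N_n$ and that $(A,\phi_w(A,B))$ is $(\mu,\nu(e))$-bounded. Then $(A,B)$ is a limit of pairs simultaneously similar to*

$$(A',B')\oplus(\xi I+J_e,\ g(J_e)),$$

*where $(A',B')\in\mathcal C(\mu,\emptyset)$, $\operatorname{Re}\xi=0$, and $g$ is a polynomial with $g(0)=0$ and $\operatorname{Re}g'(0)\ge0$.*

*Proof* Put $\nu=\nu(e)$ and $h=\lceil e/2\rceil$. Consider model triples with blocks of sizes $\mu$ on the line $x=0$, together with blocks of sizes $\nu$ at positions $p_1,p_2$ subject only to $\phi_w(p_1)=\phi_w(p_2)$. If $e=1$, there is just one such block, and its position $p_1$ is unrestricted. The closure $\mathcal T'$ of this set is irreducible, and it has dimension $n^2+1$ by Lemma 4.

We claim that $(A,B,0)\in\mathcal T'$. If $w\ne-1$, this is Proposition 1 in the coordinates $(x,\phi_w)$. If $w=-1$, the hypothesis says that

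$$\operatorname{rank}A^j\le\min_{a+b=j}\big(r_a(\mu)+r_b(\nu)\big)=r_j(\mu+\nu).$$

Here $\mu+\nu$ has parts $\mu_i+\nu_i$. The equality holds because the columns of its Young diagram are those of $\mu$ together with those of $\nu$. By Proposition 1 and Theorem 1, $(A,B)$ is then a limit of direct sums of pairs similar to $(J_{\mu_i+\nu_i},g_i(J_{\mu_i+\nu_i}))$, with $g_i$ polynomial. In both components, add a common small $c\ne0$ to the last $\nu_i$ diagonal entries of $J_{\mu_i+\nu_i}$. The summand splits into blocks of sizes $\mu_i$ and $\nu_i$ on the lines $x=0$ and $x=c$. This proves the claim.

If $e=1$, let $H=\mathcal T'$. Otherwise, let $H$ be a component of $\mathcal T'\cap\{p_1=p_2\}$ through $(A,B,0)$. Only one equation has been added, so $\dim H\ge n^2$.

The function $x_1$ does not vanish identically on $H$. This is clear for $e=1$. For $e\ge2$, Lemma 3 shows that $\phi_w$ of the nilpotent parts at $p_1$ has nullity at least two at every point of $H$. If also $x_1=0$, then all positions lie on the line $x=0$. Lemma 4, with $f\le j$ and $\kappa=2$, bounds the dimension of this subset by $n^2-1$.

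Consequently $x_1$ is an open map on $H$. There are points of $H$ arbitrarily near $(A,B,0)$ at which $x_1$ is purely imaginary and nonzero. By Lemma 3 and Proposition 1, the pair at such a point is the direct sum of a pair in $\mathcal C(\mu,\emptyset)$ and a summand of order $e$ at $p_1$. The nilpotent parts $A'',B''$ of this summand satisfy $\phi_w(A'',B'')^h=0$, since the approximating blocks have sizes at most $h$ and lie on a common level line of $\phi_w$. We subtract the small multiple $y_1I$ from the second matrix of the whole pair. This preserves $\mathcal C(\mu,\emptyset)$ and makes $y_1=0$.

It remains to approximate $(A'',B'')$, and we may assume $e\ge2$. Put $D=(A''+B'')/2$ and $C=\phi_w(A'',B'')$, so that

$$A''=(1+w)D-C/2,\qquad B''=(1-w)D+C/2. \tag{10}$$

By Proposition 1, $(D,C,0)$ lies in $\mathcal T(\emptyset,\nu)\cap\{x_1=x_2=0\}$. Every component of this set has dimension at least $e^2-2$, and its points are nilpotent pairs whose second matrix has zero $h$th power. That matrix has either type $\nu$ or at least three Jordan blocks. By Theorem 1, the latter pairs form a set of dimension at most $e^2-3$. So we may assume that $C$ has type $\nu$.

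The nilpotent commuting pairs with this property form an irreducible set containing $(J_e,J_e^2)$. We may therefore also assume that $D$ is similar to $J_e$. Then $C$ is a polynomial in $D$, with no linear term because $C$ has two blocks. Finally, replace $w$ in (10) by a nearby point $w'$ of the open unit disk. Then $A''$ is similar to $J_e$ and $B''=g(A'')$, where $g(0)=0$ and $g'(0)=(1-w')/(1+w')$ has positive real part. $\square$

*Proof of sufficiency in Theorem 5* Approximate each summand of $(X,Z)$, using Proposition 1 in cases (a) and (b) and Lemma 8 in case (c). By Theorem 1, we may make the first matrix a single Jordan block on each fixed block. By small imaginary shifts, we may make the remaining eigenvalues differ from each other and from the $\zeta_i$.

Thus $(X,Z)$ is a limit of pairs simultaneously similar to $(X'\oplus X'',Z'\oplus Z'')$ with the following properties. The matrix $X'$ lies in the similarity class defining $\mathcal O$ and commutes with $Z'$, so $Z'^*$ is a regular normal to $\mathcal O$. The spectra of $X'$ and $X''$ are disjoint. By (6) and Theorem 3, $Z''^*\in\hat\partial\alpha(X'')$.

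Since the spectra are disjoint, the inverse function theorem shows that, for small $E$, the matrix $(X'\oplus X'')+E$ is similar to $\Phi'\oplus\Phi''$, where

$$\Phi'=X'+E_{11}+O(\|E\|^2),\qquad\Phi''=X''+E_{22}+O(\|E\|^2).$$

If this matrix lies in $\mathcal V_\Sigma$, then (8) forces $\Phi'\in\mathcal O$, and the value of $\beta$ is $\alpha(\Phi'')$. Adding the inequalities that define the regular normal and the regular subgradient gives $(Z'\oplus Z'')^*\in\hat\partial\beta(X'\oplus X'')$. Hence $Y\in\partial\beta(X)$.

In the horizon case, the same construction gives approximating pairs $(X_k,Z_k)$ with $\operatorname{tr}Z''=0$. Let $Q_k$ be the spectral projector of one active free eigenvalue of $X_k$, divided by its rank. The argument just given shows that $(Q_k+Z_k/s)^*\in\hat\partial\beta(X_k)$ for every $s>0$. Choosing $s_k\downarrow0$ with $s_kQ_k\to0$ yields $Y\in\partial^\infty\beta(X)$. $\square$

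## 7 Concluding Remarks

Theorem 4 shows that, for the Jordan structures considered here, commutativity, continuity of the joint spectrum and semicontinuity of rank account for every restriction on a limiting normal vector. Two cases lie outside our results.

First, we have not treated Arnold strata with two or more derogatory eigenvalues that move independently. Each such eigenvalue imposes its own trace condition, and we do not know how these conditions interact when the eigenvalues coalesce.

Second, complex perturbations are essential. Let $A$ and $B$ represent multiplication by $x$ and $y$ on the four-dimensional algebra $\mathbb R[x,y]/(xy,x^2-y^2)$. Then $(sA+tB)^2=(s^2+t^2)A^2\ne0$ for all real $(s,t)\ne0$. Suppose that $(A,B)$ were a limit of real commuting pairs with first matrix similar to $J_4$. Each of these pairs would have a nontrivial real combination of its nilpotent parts with square zero, and so would the limit. Thus Corollary 1 fails over $\mathbb R$, and a real theory will need conditions beyond the rank inequalities (2).
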